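# Approximate Inference at the Posterior Width: Likelihood Values Nearly Match Deterministic Linear Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many evaluations of a black-box log-likelihood are needed to approximate a posterior in Kullback-Leibler divergence. The log-likelihood is assumed to lie in a ball of known radius in the reproducing kernel Hilbert space of a bounded kernel. We introduce the *posterior width*, which counts the linear measurements needed to verify a posterior that has been guessed correctly. For every such kernel, prior and likelihood, a randomised algorithm learns the posterior from a number of exact likelihood values within logarithmic factors of this width, taken at a constant multiple of the radius. On each likelihood, it therefore nearly matches every deterministic algorithm that is correct on a constant-factor larger ball, including algorithms that measure derivatives, integrals or arbitrary continuous linear functionals. For noisy evaluations, we give upper and lower bounds in terms of the width, and a regret bound in which it replaces the maximum information gain. The results concern the number of evaluations, not running time.

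## 1 INTRODUCTION

When a likelihood is computed by an expensive simulator, the cost of Bayesian inference is the number of times it is evaluated. Surrogate methods reduce this number by fitting a model to the log-likelihood and using the model to place new evaluations (Gutmann and Corander, 2016; Acerbi, 2018; Järvenpää et al., 2021). Oliveira et al. (2021) gave this approach a finite-time theory. Their KL-UCB algorithm draws evaluations from an optimistic surrogate posterior. Its Kullback-Leibler (KL) regret is bounded through the maximum information gain $\gamma_T$ of the kernel.

The information gain cannot be the true cost of inference. It depends on neither the prior nor the likelihood, and it charges for regions that no plausible posterior reaches. In high dimensions it can grow linearly in $T$ on problems that are easy. Three questions remain. Which quantity governs the cost of a given posterior? How much is lost by not knowing where that posterior lies? How much is lost by observing only likelihood values, when gradients or other functionals might be more informative?

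In this paper, we address these questions for log-likelihoods of bounded norm in a reproducing kernel Hilbert space (RKHS). The governing quantity is a width of the RKHS ball, measured in KL divergence around the true posterior. With exact evaluations, both losses are only logarithmic when the competitor is deterministic and must be correct for a constant-factor larger norm bound. With noise, the width determines the cost of randomised algorithms up to the same change of norm bound and a factor polynomial in the norm bound, noise level and accuracy parameters. We assume nothing about dimension, eigenvalue decay or the shape of the posterior.

The main difficulty is that KL divergence is sensitive to exponential moments of the surrogate's error. Mean-square accuracy is too weak, and uniform accuracy is too expensive. Our main technical result shows that random function values attain the optimal linear width in an exponential norm.

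## 2 RELATED WORK

Helin et al. (2024) bound the error of surrogate posteriors by posterior-weighted norms and study designs for those norms. Kim and Sanz-Alonso (2025) obtain rates using exploration from a fixed distribution. Li (2026) bounds the expected error of a sequential design when the log-posterior is drawn from a Gaussian process. These works do not compare their designs with the best algorithm for a given likelihood. Such comparisons are known for Lipschitz optimisation (Bachoc et al., 2021).

The regret of Oliveira et al. (2021) also appears in KL-regularised bandits, where fast rates are known (Zhao et al., 2025; Ji et al., 2026). Pedramfar and Ravanbakhsh (2026) bound it by a sum of squared confidence widths for general function classes. With the usual kernel confidence bounds, this gives order $(b^2+\sigma^2\gamma_T)\gamma_T$ up to logarithms, for norm bound $b$ and noise level $\sigma$.

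The comparison between function values and general linear measurements is a central topic of information-based complexity (Traub et al., 1988; Krieg and Ullrich, 2026). In Hilbert spaces, random values are essentially as good as linear measurements for $L_2$ error (Wasilkowski and Woźniakowski, 2007; Krieg, 2019). Neumayer et al. (2026) prove a comparison for uniform error with logarithmic oversampling. For other norms, the bounds of Krieg et al. (2023) pass through $L_2$ and pay a norm-comparison factor that can be polynomial in the number of samples. Theorem 1 has no such factor.

## 3 PROBLEM FORMULATION

Let $p$ be a prior on a measurable space $\Theta$. For a bounded function $f$, let $p_f$ be the distribution proportional to $e^f p$. The target is $p_\ell$, where $\ell$ is the log-likelihood.

**Regularity assumptions:** The kernel $k$ is measurable, $k(\theta,\theta)\le1$, and its RKHS $\mathcal H_k$ is separable. We assume $\|\ell\|_k\le b$ for a known $b\ge1$.

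**Likelihood estimates:** An evaluation at $\theta$ returns $\ell(\theta)$ plus fresh, centred, $\sigma$-sub-Gaussian noise, whose law may depend on $\theta$. The level $\sigma\ge0$ is known.

**Regret:** If the $i$-th evaluation point is drawn from $q_i$, the regret after $T$ evaluations is $R_T=\sum_{i\le T}\mathrm{KL}(q_i\|p_\ell)$.

**Posterior width:** With $A(f)=\log\mathbb E_p e^f$, we measure the effect of a perturbation $h$ by

$$\Delta_f(h):=\mathrm{KL}(p_f\|p_{f+h})+\mathrm{KL}(p_f\|p_{f-h})=A(f+h)+A(f-h)-2A(f).$$

The posterior width is

$$n_f(b,\varepsilon):=\min\{\operatorname{codim}E:\ \Delta_f(h)\le\varepsilon\text{ for all }h\in E\text{ with }\|h\|_k\le b\},$$

where $E$ ranges over closed subspaces of $\mathcal H_k$. It is the least number of linear measurements after which no undetected perturbation of norm $b$ changes $p_f$ appreciably. It is always finite (Proposition 1).

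Throughout, $C$ denotes absolute constants. The notation $\tilde O$ hides an absolute constant times an absolute power of a logarithm specified in each statement.

## 4 BACKGROUND

### 4.1 DIVERGENCES AND EXPONENTIAL NORMS

The function $\Delta_f(h)=\log\mathbb E_{p_f}e^{h}+\log\mathbb E_{p_f}e^{-h}$ is even and convex in $h$, and vanishes at zero. The AM-GM and Jensen inequalities give

$$\Delta_f(h)\le2\log\mathbb E_{p_f}\cosh h,\qquad \log\mathbb E_{p_f}\cosh h\le\Delta_f(h)\ \text{ if }\mathbb E_{p_f}h=0.\tag{1}$$

For every distribution $q$, expanding the logarithms gives

$$\mathrm{KL}(q\|p_{f+h})+\mathrm{KL}(q\|p_{f-h})=2\,\mathrm{KL}(q\|p_f)+\Delta_f(h).\tag{2}$$

Given a distribution $\pi$ and $\delta>0$, define the Orlicz norm

$$\|f\|_{[\delta]}:=\inf\{t>0:\mathbb E_\pi\cosh(f/t)\le e^\delta\}.$$

It is monotone in $|f|$ and at most $\|f\|_\infty/\max(\delta,\sqrt\delta)$. By convexity, for $a\ge1$,

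$$\mathbb E_\pi(\cosh f-1)\le a(e^\delta-1)\ \text{ or }\ \log\mathbb E_\pi\cosh f\le a\delta\quad\Longrightarrow\quad\|f\|_{[\delta]}\le a.\tag{3}$$

### 4.2 MATRIX INEQUALITIES

We use two published results, besides the minimax theorem and Kakutani's fixed-point theorem.

**Weyl's inequality** (Bhatia, 1997, Theorem II.3.6). If a square matrix has eigenvalues $\mu_j$ and singular values $s_j$, then $\sum_j\log(1+t|\mu_j|)\le\sum_j\log(1+ts_j)$ for $t>0$.

**Sample covariances** (Rudelson and Vershynin, 2007, Theorem 3.1). Let $y_1,\dots,y_N$ be i.i.d. vectors with $\|y_i\|^2\le M$ and $\|\mathbb E y_iy_i^\top\|\le1$. If $N\ge2$ and $N\ge CM\log N$, then $\mathbb E\|N^{-1}\sum_iy_iy_i^\top\|\le2$.

## 5 INFERENCE WITH SELF-CONSISTENT DESIGNS

Algorithm 1 alternates between forming a surrogate posterior and refitting the log-likelihood in the exponential norm of that surrogate. The tolerance halves in every round. Here $c_0=32C_0$, where $C_0$ is the constant of Theorem 1, and we set $c=2c_0$.

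> **Algorithm 1**
>
> Set $f_0=0$.
>
> For $t=0,\dots,\lceil\log_2(8b/\varepsilon)\rceil-1$:
> 1. Set $\delta_t=8b\,2^{-t}$ and $\pi=p_{f_t}$.
> 2. Find a subspace attaining $n_t:=n_{f_t}(c_0b,\delta_t)$. Intersect it with $\{h:\mathbb E_\pi h=0\}$.
> 3. Apply Theorem 1 with this subspace, tolerance $\delta_t$, norm $\|\cdot\|_k/(c_0b)$ and target $g=c_0\ell$. This takes one batch of evaluations.
> 4. Set $f_{t+1}=\hat g/c_0$.
>
> Return the last surrogate posterior.

Step 3 draws most of its sampling distributions from a family similar to that of KL-UCB. Each is proportional to $\pi e^{4K\tau}$, where $\tau$ is a truncated leverage score of a linear smoother and $K$ controls how far the design reaches into the tails.

The smoother is chosen to have small bias in the exponential norm. It depends on the sampling distribution, which depends in turn on its leverage scores, so we take a fixed point. Appendix A.2 gives the construction.

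## 6 THEORETICAL RESULTS

We begin with the recovery result used in step 3. Complete proofs are in the appendix.

**Theorem 1.** *Let $\pi$ be a distribution on $\Theta$. Let $\mathcal H$ be a separable Hilbert space of measurable functions with $|h(\theta)|\le B\|h\|$, where $B\ge1$. Suppose that $\|h\|_{[\delta]}\le\|h\|$ on a closed subspace $E$ of codimension at most $n$, where $n\ge1$.*

*For $\alpha\in(0,1/2)$, there are a non-adaptive random design of size $\tilde O(n(1+\sigma^2/\delta))$ and an estimator $\hat g$ such that, for every $g$ with $\|g\|\le1$,*

$$\Pr\big(\|g-\hat g\|_{[\delta]}\le C_0\big)\ge1-\alpha.$$

*The constant $C_0$ is absolute. The hidden logarithm is $\log\frac{nB(1+\sigma)}{\alpha\min(\delta,1)}$.*

*Proof sketch.* An eigenvalue argument gives a symmetric smoother with $\tilde O(n)$ degrees of freedom and small bias in any prescribed norm. At the fixed point, its leverage is bounded outside a set of mass $e^{-K}$. Repeated residual fitting removes the sampling error. We then combine a geometric sequence of levels $K$. □

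The next lemma transfers accuracy between posteriors without any bound on their density ratio.

**Lemma 1.** *For bounded $f$, $f'$ and $h$,*

$$\Delta_{f'}(h)\le\tfrac12\Delta_f(2h)+\Delta_{f'}(f'-f),\qquad\Delta_{f'}(f'-f)\le\Delta_f(2(f'-f)).$$

**Theorem 2.** *Assume the setting of Section 3. Let $\varepsilon\in(0,1]$, $\alpha\in(0,1/2)$ and $n=n_\ell(cb,\varepsilon)$. With probability at least $1-\alpha$, Algorithm 1 returns $q$ with*

$$\mathrm{KL}(q\|p_\ell)+\mathrm{KL}(p_\ell\|q)\le\varepsilon$$

*after $\lceil\log_2(8b/\varepsilon)\rceil$ batches containing a total of*

$$\tilde O\big((1+n)(1+\sigma^2/\varepsilon)\big)$$

*evaluations. The algorithm is not given $n$. The hidden logarithm is $\log\frac{(1+n)b(1+\sigma)}{\alpha\varepsilon}$.*

*Proof sketch.* Theorem 1 and Lemma 1 halve the error in each round. Lemma 1 also bounds each $n_t$ by the width at the true posterior. □

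For the lower bounds, a *linear measurement* of an unknown $f$ is $\langle f,u\rangle_k$, for an adaptively chosen $u\in\mathcal H_k$. Values and integrals against probability measures are measurements with $\|u\|_k\le1$. For smooth kernels, each partial derivative at a point is one measurement.

**Theorem 3.** *Fix $\ell\in\mathcal H_k$ and $b',\varepsilon>0$. Consider algorithms that must return $q$ with $\mathrm{KL}(q\|p_f)\le\varepsilon$ whenever $\|f-\ell\|_k\le b'$. They may depend on $\ell$.*

*(a) A deterministic algorithm with exact linear measurements makes at least $n_\ell(b',2\varepsilon)$ of them when $f=\ell$.*

*(b) Suppose that $\|u\|_k\le1$ and that measurements carry independent $\mathcal N(0,\sigma^2)$ noise. A randomised algorithm with success probability at least $3/4$ makes at least $\sigma^2n_\ell(b',2\varepsilon)/(4b'^2)$ measurements in expectation when $f=\ell$.*

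Together these results give the main comparison.

**Corollary 1.** *Take any deterministic algorithm with exact linear measurements that has KL error at most $\varepsilon\le1$ on the ball of radius $(2c+1)b$. Let $N_\ell$ be its number of measurements on $\ell$. For every $\ell$ with $\|\ell\|_k\le b$, Algorithm 1 attains error $\varepsilon$ from $\tilde O(1+N_\ell)$ exact likelihood values, with probability at least $1-\alpha$.*

*If the competitor is instead randomised and noisy as in Theorem 3(b), with expected count $N_\ell$, then Algorithm 1 uses $\tilde O((1+b^2N_\ell/\sigma^2)(1+\sigma^2/\varepsilon))$ noisy values.*

The same quantity controls regret.

**Theorem 4.** *In the setting of Section 3, with known horizon $T$, a variant of Algorithm 1 satisfies*

$$R_T\le\tilde O\Big(b^2+\sigma^2+\inf_{\varepsilon>0}\big\{(b+\sigma^2)\,n_\ell(cb,\varepsilon)+T\varepsilon\big\}\Big)$$

*with probability at least $1-\alpha$. The hidden logarithm is $\log(Tb(1+\sigma)/\alpha)$.*

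### 6.1 CONNECTION WITH OTHER APPROACHES

**Sources of the techniques:** Residual fitting with fresh samples comes from Wasilkowski and Woźniakowski (2007) and Krieg (2019). The self-consistent design is related to the change of density of Lewis (1978). The eigenvalue argument is related to the determinant bounds for greedy algorithms of DeVore et al. (2013). The lower bounds use standard indistinguishability and change-of-measure arguments.

**Contrast with deterministic designs:** Randomisation is necessary in Corollary 1. Appendix B gives a problem of width at most one on which every deterministic algorithm needs order $b^2/\varepsilon$ exact likelihood values.

### 6.2 LIMITATIONS

The algorithm computes widths and fixed points, and we do not claim that this can be done efficiently. The logarithmic powers are large and have not been optimised.

The upper and lower bounds use radii that differ by a constant factor. When the width grows polynomially in the radius, this costs a constant. When it grows exponentially, it changes the constant in the exponent.

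With exact measurements, the lower bound covers only deterministic competitors. Random linear measurements can beat deterministic widths in uniform approximation (Kunsch, 2018), and we make no claim against them. With noise, our bounds differ by a factor of order $b^2(\sigma^{-2}+\varepsilon^{-1})$. We prove no lower bound on regret.

## 7 EXAMPLES

Let $\gamma_T=\sup\frac12\log\det(I+\mathbf K_T)$, over kernel matrices of $T$ points.

**Proposition 1.**

*(a) For every bounded $f$, $n_f(b,16b^2\gamma_T/T)\le3\gamma_T$.*

*(b) For every bounded $f$, $n_f(b,\varepsilon)\le e^b/\varepsilon$.*

*(c) Let $p$ be uniform on $[0,1]^d$, and let $k$ be a Matérn kernel of smoothness greater than 2. Suppose that $\|\ell_1\|_k\le1$ and $\ell_1(\theta^*)-\ell_1(\theta)\ge a\|\theta-\theta^*\|^2$ for some interior $\theta^*$ and $a>0$. Then $\sup_{M\ge1}n_{M\ell_1}(cM,\varepsilon)<\infty$ for each $\varepsilon>0$.*

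**Information gain:** Part (a) and Theorem 4 give

$$R_T=\tilde O\big((b^2+\sigma^2)(1+\gamma_T)\big).$$

For fixed $b$ and $\sigma>0$, the bound of Oliveira et al. (2021) has order $\gamma_T\sqrt T$, and the squared-width bound has order $\gamma_T^2$.

**Arbitrary dimension:** Part (b) gives $R_T=\tilde O(\sigma^2+e^{O(b)}(1+\sigma)\sqrt T)$ for every kernel and prior in Section 3. This includes cases where $\gamma_T$ grows linearly.

**Concentrating posteriors:** In part (c), $M$ plays the role of the size of the dataset. For fixed $\varepsilon$ and $\sigma$, Algorithm 1 needs only $\operatorname{polylog}M$ evaluations. It is told neither the location of the mode nor that the mode is unique.

## 8 CONCLUSION

This paper introduced the posterior width and showed that likelihood values suffice to learn a posterior at nearly that cost, for every bounded kernel and prior. With exact evaluations, neither advance knowledge of the posterior nor deterministic linear measurements can save more than logarithmic factors, up to a constant in the norm bound. Two questions remain open: whether the designs can be computed efficiently, and what the exact dependence on the noise level is.

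# APPENDIX

Appendix A proves the results of Section 6. Appendix B treats the examples.

## A PROOFS

### A.1 AUXILIARY RESULTS

In the first lemma, the Euclidean structure and the error norm may be unrelated.

**Lemma 2 (symmetric smoothers).** *Let $J:\mathcal H\to V$ be a linear map between finite-dimensional Euclidean spaces, and let $\|\cdot\|_X$ be any norm on $V$. Let $n,B\ge1$. Suppose that $\|Jh\|_X\le B\|h\|$ on $\mathcal H$, and that $\|Jh\|_X\le\|h\|$ on a subspace $E$ of codimension at most $n$. Then there is a self-adjoint $W$ on $V$ with*

$$0\preceq W\preceq I,\qquad\operatorname{tr}W\le6n\log(2nB),\qquad\|(I-W)Jh\|_X\le3\|h\|\quad(h\in\mathcal H).$$

*Proof.* Put $t=2n\log(2nB)$. Let $\mathcal W$ be the set of self-adjoint $W$ with $0\preceq W\preceq I$ and $\operatorname{tr}W\le3t$. Let $\mathcal M$ be the convex hull of the maps $v\mapsto\langle u,v\rangle h$, where $\|h\|\le1$ and $u$ lies in the dual unit ball of $\|\cdot\|_X$. Both sets are convex and compact, and

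$$\max_{\|h\|\le1}\|(I-W)Jh\|_X=\max_{M\in\mathcal M}\operatorname{tr}((I-W)JM).$$

By the minimax theorem, it suffices to find, for each $M\in\mathcal M$, some $W\in\mathcal W$ making this trace at most 3.

The operator $MJ$ has norm at most $B$, and its restriction to $E$ has nuclear norm at most 1. Its singular values therefore satisfy $s_j\le B$ and $\sum_{j>n}s_j\le1$. Weyl's inequality gives

$$\sum_j\log(1+t|\mu_j|)\le n\log(1+tB)+t\le2t,$$

because $1+tB\le(2nB)^2$. Since $\log(1+x)\ge\frac23\min(x,1)$, we get $\sum_j\min(t|\mu_j|,1)\le3t$. Thus at most $3t$ eigenvalues have modulus above $1/t$, and the moduli of the others sum to at most 3.

The operators $JM$ and $MJ$ have the same nonzero eigenvalues, with multiplicity. The eigenvalues of modulus above $1/t$ are closed under conjugation, so they define a real invariant subspace of $JM$. Let $W$ be the orthogonal projection onto it. Then $W\in\mathcal W$, and $\operatorname{tr}(WJM)$ is the sum of those eigenvalues. Hence $\operatorname{tr}((I-W)JM)\le3$. □

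Until the last step of Appendix A.2, we work under the hypotheses of Theorem 1 with $\Theta$ finite and $\pi$ of full support. Set

$$\bar\delta=\min(\delta,1),\qquad L=L_0+\log\big(nB(1+\sigma)/\bar\delta\big),$$

where $L_0$ is a sufficiently large absolute constant. The constants $C$ do not depend on $L_0$.

Under a design that reaches sets of mass $e^{-K}$, functions in $E$ can take values of order $K$. The next lemma shows that, after removing $n$ further directions, values much above $\sqrt K$ carry little energy.

**Lemma 3.** *Let $K\ge\max(1,\delta)$, and let $\nu\le e^{4K}\pi$ be a distribution. There is a subspace $E'\subseteq E$, of codimension at most $2n$ in $\mathcal H$, on which every unit vector is a sum of two functions $h'+h''$ with*

$$\|h'\|_\infty\le C\sqrt K L,\qquad\|h''\|_{L_2(\nu)}\le CKL/\sqrt n.$$

*Proof.* Every unit $h\in E$ satisfies $\mathbb E_\nu e^h\le2e^{4K+\delta}\le e^{6K}$. Suppose that $h_1,\dots,h_n\in E$ are orthonormal. Put $s=\min(n,\lceil K\rceil)$ and

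$$Q(\theta)=\max_{|I|=s}\Big(\sum_{i\in I}h_i(\theta)^2\Big)^{1/2}.$$

Taking a $1/2$-net of the unit sphere for each $I$ gives at most $(5n)^s$ unit vectors in $E$ whose pointwise maximum is at least $Q/2$. Hence $\mathbb E_\nu e^{Q/2}\le(5n)^se^{6K}$. For a suitable $Q_0=CKL$, it follows that $\nu(Q>Q_0)\le B^{-2}$.

Put $a=Q_0/\sqrt K$. Where $Q\le Q_0$, at most $s$ of the $|h_i|$ exceed $a$, so $\sum_ih_i^2\mathbf 1\{|h_i|>a\}\le Q_0^2$. Elsewhere this sum is at most $B^2$, by Bessel's inequality. Therefore at least one of the $h_i$ satisfies

$$\mathbb E_\nu\big[h^2\mathbf 1\{|h|>a\}\big]\le(Q_0^2+1)/n.\tag{4}$$

A maximal orthonormal family in $E$ whose members all violate (4) thus has fewer than $n$ elements. Let $E'$ be its orthogonal complement in $E$. Every unit $h\in E'$ satisfies (4), and we take $h''=h\mathbf 1\{|h|>a\}$. □

**Lemma 4.** *Let $Y$ be a random function such that each $Y(\theta)$ is centred and $s$-sub-Gaussian. For every distribution $\nu$, $r\ge2$ and $K>0$,*

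$$\mathbb E\|Y\|_{L_r(\nu)}\le C\sqrt r\,s,\qquad\mathbb E\|Y\|_{[K]}\le2s/\sqrt K.$$

*Proof.* The first bound follows from Jensen's inequality and the sub-Gaussian moment bound. For the second, let $t=s/\sqrt K$ and $U=\log\mathbb E_\pi\cosh(Y/t)\ge0$. Jensen's inequality gives $\mathbb EU\le K/2$, and (3) gives $\|Y\|_{[K]}\le t(1+U/K)$. □

### A.2 PROOF OF THEOREM 1

We first treat a single level $K$.

**Lemma 5.** *Let $K\ge\max(1,\delta)$. There are a set $G$ and a distribution $\nu$, neither depending on $g$, with*

$$\pi(G^c)\le e^{-K},\qquad\nu\le e^{4K}\pi,\qquad\mathrm{KL}(\nu\|\pi)\le K.$$

*From $O(nL^{14}(1+\sigma^2/K))$ evaluations at independent draws from $\nu$, one can form $g_K$ such that $|g-g_K|\le2|\beta|+2|\xi|$ on $G$. Here $\|\beta\|_{[\delta]}\le3$ and $\mathbb E\|\xi\|_{[K]}\le L^{-3}$.*

*Proof.* **Step 1: the design.** Put $m=12n\log(4nB/\sqrt{\bar\delta})\le CnL$ and $r=3L$. For a distribution $\nu$ of full support, define

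$$\|f\|_Z=\inf_{f=f'+f''}\Big\{\|f'\|_{L_r(\nu)}+\sqrt{m/K}\,\|f''\|_{L_2(\nu)}\Big\},\qquad\|f\|_X=\max\Big\{\|f\|_{[\delta]},\frac{\|f\|_Z}{\sqrt KL^2}\Big\}.$$

Both norms are monotone in $|f|$, and $\|h\|_X\le B\|h\|/\sqrt{\bar\delta}$ on $\mathcal H$. If $\nu\le e^{4K}\pi$, Lemma 3 gives $\|h\|_Z\le C\sqrt KL^{3/2}\|h\|$ on $E'$. Hence $\|h\|_X\le\|h\|$ on $E'$.

Let $\mathcal K$ be the compact convex set of positive semidefinite matrices $w$ on $\Theta$ with $w(\theta,\theta)\le e^{4K}/\pi(\theta)$. To each $w\in\mathcal K$ associate

$$\tau(\theta)=\min\Big\{1,\frac{w(\theta,\theta)}{4m}\Big\},\qquad\chi=1-\tau,\qquad\nu\propto\pi e^{4K\tau}.$$

Then $e^{-4K}\pi\le\nu\le e^{4K}\pi$. Let $\Gamma(w)$ be the set of symmetric matrices $w'$ whose operator $Wf=\sum_{\theta'}w'(\cdot,\theta')f(\theta')\nu(\theta')$ on $L_2(\nu)$ satisfies

$$0\preceq W\preceq I,\qquad\operatorname{tr}W\le m,\qquad\|(I-W)(\chi h)\|_X\le3\|h\|\quad(h\in\mathcal H).\tag{5}$$

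Lemma 2, applied with $Jh=\chi h$, shows that $\Gamma(w)$ is nonempty. It is convex. It lies in $\mathcal K$, because $W\preceq I$ forces $w'(\theta,\theta)\nu(\theta)\le1$. Its graph is closed, since $\nu$, $\chi$ and the norm $\|\cdot\|_X$ vary continuously with $w$. Kakutani's theorem gives $w\in\Gamma(w)$, which we fix from now on.

At the fixed point, $\mathbb E_\nu w(\theta,\theta)=\operatorname{tr}W\le m$, so $\mathbb E_\nu\tau\le1/4$. Therefore

$$\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^{4K\tau}=4K\,\mathbb E_\nu\tau\le K.$$

Both terms on the left are nonnegative. By Markov's inequality, $G=\{\tau\le1/2\}$ satisfies $\pi(G^c)\le e^{-K}$.

**Step 2: the estimator.** Let $S=\{\chi>0\}$, $F=\chi g$ and $N=\lceil nL^{13}(1+\sigma^2/K)\rceil$. Note that $\log N\le r$. Start with $F_0=0$. At each step, draw $N$ fresh points $\theta_i\sim\nu$, observe $z_i=g(\theta_i)+\zeta_i$, and set

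$$F_{j+1}=\mathbf 1_S\Big[WF_j+\frac1N\sum_iw(\cdot,\theta_i)\big(\chi(\theta_i)z_i-F_j(\theta_i)\big)\Big].$$

Put $\beta=\mathbf 1_S(I-W)F$ and $\xi_j=F_j-\mathbf 1_SWF$, so that $F-F_j=\beta-\xi_j$. By (5), $\|\beta\|_{[\delta]}\le3$ and $\|\beta\|_Z\le3\sqrt KL^2$. Moreover, $\xi_{j+1}=\Xi(\beta-\xi_j)$, where

$$\Xi(u)=\mathbf 1_S\Big[\frac1N\sum_iw(\cdot,\theta_i)\big(u(\theta_i)+\chi(\theta_i)\zeta_i\big)-Wu\Big].$$

**Step 3: contraction.** We claim that every fixed $u$ supported on $S$ satisfies

$$\mathbb E\Big[\|\Xi(u)\|_Z+\sqrt K\,\|\Xi(u)\|_{[K]}\Big]\le\kappa(\|u\|_Z+\sigma),\qquad\kappa=C\sqrt{rm/N}.\tag{6}$$

Factor $w(\theta,\theta')=\langle\psi(\theta),\psi(\theta')\rangle$. Then $\|\psi\|^2\le4m$ on $S$, and $\mathbb E_\nu\psi\psi^\top\preceq I$. Take an optimal decomposition $u=u'+u''$ for $\|u\|_Z$, with both parts supported on $S$. We bound the contributions of $u''$, $u'$ and the noise separately.

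The contribution of $u''$ is $\mathbf 1_S\langle\psi,v\rangle$, where $v$ is the centred average of the vectors $\psi(\theta_i)u''(\theta_i)$. Thus $\mathbb E\|v\|^2\le4m\|u''\|_{L_2(\nu)}^2/N$. This contribution has $L_2(\nu)$ norm at most $\|v\|$ and supremum norm at most $2\sqrt m\|v\|$. It adds at most

$$3\sqrt{m/K}\;\mathbb E\|v\|\le6\sqrt{m/N}\,\sqrt{m/K}\,\|u''\|_{L_2(\nu)}$$

to the left side of (6).

For $u'$, symmetrise with independent random signs, at the cost of a factor 2. Put $\hat\Sigma=N^{-1}\sum_i\mathbf 1_S(\theta_i)\psi(\theta_i)\psi(\theta_i)^\top$. Given the points, the symmetrised sum is $s$-sub-Gaussian at each $\theta\in S$, with

$$s^2=\frac{4m}N\,\|\hat\Sigma\|\max_iu'(\theta_i)^2.$$

Section 4.2 gives $\mathbb E\|\hat\Sigma\|\le2$. Also,

$$\mathbb E\max_iu'(\theta_i)^2\le N^{2/r}\|u'\|_{L_r(\nu)}^2\le e^2\|u'\|_{L_r(\nu)}^2.$$

By Lemma 4 and the Cauchy-Schwarz inequality, $u'$ contributes at most $C\sqrt{rm/N}\,\|u'\|_{L_r(\nu)}$.

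Given the points, the noise term is sub-Gaussian with $s^2=4m\sigma^2\|\hat\Sigma\|/N$. It contributes at most $C\sqrt{rm/N}\,\sigma$. This proves (6).

**Step 4: iteration.** Our choice of $N$ gives $\kappa\le CL^{-11/2}(1+\sigma^2/K)^{-1/2}\le1/2$. Put $y=3\sqrt KL^2+\sigma$ and $x_j=\mathbb E\|\xi_j\|_Z$. Then $x_0\le B+y$, and (6) gives $x_{j+1}\le(y+x_j)/2$. Hence $x_j\le3y$ at $j=\lceil\log_2B\rceil$. One more step gives

$$\mathbb E\|\xi_{j+1}\|_{[K]}\le4\kappa y/\sqrt K\le CL^{-7/2}\le L^{-3}.$$

Set $\xi=\xi_{j+1}$ and $g_K=F_{j+1}/\chi$ on $G$. Since $\chi\ge1/2$ there, the lemma follows. □

**Combining the levels.** Put $a=\log(e/\bar\delta)$ and $D=e^\delta-1$, so that $D\ge\bar\delta e^\delta/2$. Write $\Phi(f)=\mathbb E_\pi(\cosh f-1)$.

Apply Lemma 5 at the levels $K_j=2^j(\delta+4a)$ for $j=0,\dots,J$, where $J$ is the first index with $K_J\ge2B$. There are at most $2L$ levels. Denote the resulting objects by $G_j$, $\beta_j$ and $\xi_j$. By Markov's inequality and a union bound, with probability at least $5/6$,

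$$\mathbb E_\pi\cosh(8a\xi_j)\le e^{K_j}\quad\text{for all }j.\tag{7}$$

Let $U_j=G_j\setminus\bigcup_{i<j}G_i$, and let $U_{J+1}$ be the rest of $\Theta$. Then $\pi(U_j)\le e^{-K_{j-1}}$ for $j\ge1$. Define $\tilde g=g_{K_j}$ on $U_j$ for $j\le J$, and $\tilde g=0$ on $U_{J+1}$. We have $|g-\tilde g|\le2+v$, where

$$v=2|\beta_0|+2(|\xi_0|-1)_++2\sum_{j=1}^J\mathbf 1_{U_j}(|\beta_j|+|\xi_j|)+B\mathbf 1_{U_{J+1}}.$$

We show that (7) implies $\|v\|_{[\delta]}\le C$. First,

$$\Phi((|\xi_0|-1)_+)\le\mathbb E_\pi e^{8a(|\xi_0|-1)}\le2e^{K_0-8a}\le D,\qquad\Phi(B\mathbf 1_{U_{J+1}})\le e^{B-K_J}\le e^{-K_0/2}\le D.$$

Next, for $j\ge1$, both $y_j=\beta_j/6$ and $y_j=\xi_j$ satisfy $\mathbb E_\pi\cosh(2y_j)\le e^{\delta+K_{j-1}/2}$. For $\xi_j$, this follows from (7) and convexity of $t\mapsto\log\mathbb E_\pi\cosh(t\xi_j)$. The Cauchy-Schwarz inequality and $\cosh^2x\le\cosh2x$ now give

$$\Phi\Big(\sum_{j=1}^J\mathbf 1_{U_j}y_j\Big)\le e^{\delta/2}\sum_{j\ge1}e^{-K_{j-1}/4}\le2e^{\delta/2-K_0/4}\le2D.$$

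By (3) and the triangle inequality, $\|v\|_{[\delta]}\le C$. If $\delta\ge1$, the constant function 2 has norm at most 2, and we take $\hat g=\tilde g$.

**Small tolerances.** If $\delta<1$, we also need a mean-square estimate. On $E$ we have $\mathbb E_\pi h^2\le2D\|h\|^2$. The embedding $\mathcal H\to L_2(\pi)$ therefore has at most $n$ squared singular values above $2D$. Let $P$ be the orthogonal projection in $L_2(\pi)$ onto the corresponding singular functions, and let $P(\theta,\theta')$ be its kernel. Then

$$\|g-Pg\|_{L_2(\pi)}^2\le2D,\qquad P(\theta,\theta)\le\frac{B^2}{2D},\qquad\mathbb E_\pi P(\theta,\theta)\le n.$$

If $P=0$, set $\check g=0$. Otherwise, start with $g_0=0$ and repeatedly draw $N'$ fresh points from a density $\omega$ with respect to $\pi$, setting

$$g_{j+1}=g_j+\frac1{N'}\sum_i\frac{P(\cdot,\theta_i)}{\omega(\theta_i)}\big(z_i-g_j(\theta_i)\big).$$

Given $g_j$, the new iterate has mean $Pg$, and its total variance in $L_2(\pi)$ is at most

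$$\frac1{N'}\,\mathbb E_\pi\Big[\frac{P(\theta,\theta)}{\omega(\theta)}\big((g-g_j)^2+\sigma^2\big)\Big].$$

We may use either of two choices:

- (i) $\omega\propto P(\theta,\theta)$ and $N'=\lceil2n(1+\sigma^2/D)\rceil$;
- (ii) $\omega=1$ and $N'=\lceil(B^2+2n\sigma^2)/D\rceil$.

Theorem 1 uses (i), and Theorem 4 uses (ii). In both cases, $x_j=\mathbb E\|g_j-Pg\|_{L_2(\pi)}^2$ satisfies $x_{j+1}\le x_j/2+3D/2$. After $O(L)$ steps, we obtain $\check g$ with $\|g-\check g\|_{L_2(\pi)}^2\le36D$ with probability at least $5/6$.

Let $\hat g$ be $\check g$ clipped pointwise to $[\tilde g-2,\tilde g+2]$. The value of $g$ lies within $v$ of this interval, so

$$|g-\hat g|\le v+\min(|g-\check g|,4).$$

Since $\cosh x-1\le2x^2$ on $[0,4]$, (3) gives $\|g-\hat g\|_{[\delta]}\le C$.

For every $\delta$, the success probability is now at least $2/3$. Repeat the procedure $O(\log(1/\alpha))$ times. Return an estimate that lies within $2C$ of a majority of the estimates, or any estimate if there is none (Nemirovsky and Yudin, 1983). Its error is at most $3C$ with probability at least $1-\alpha/2$. No sampling distribution depends on the observations, so the design is non-adaptive.

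**General parameter spaces.** Write $h(\theta)=\langle h,\phi(\theta)\rangle$ and fix $0<\eta\le\sqrt{\bar\delta}$. By separability, $\Theta$ has a finite measurable partition with the following property. One exceptional cell has mass at most $\eta$, and every other cell has positive mass and $\phi$-diameter at most $\eta$. Discard the exceptional cell if it is null.

Replace $\phi$ by its $\pi$-average on each cell, and $\mathcal H$ by the span of these averages. By Jensen's inequality, the hypotheses of the theorem hold for this finite problem. Its target is the cell average $\bar g$ of $g$.

To evaluate a cell, evaluate $g$ at a draw from $\pi$ conditioned on that cell. Outside the exceptional cell, the resulting noise is centred and $\sqrt{\sigma^2+\bar\delta}$-sub-Gaussian. This does not change the order of the sample size.

The sample size and all sampling densities have bounds independent of the partition. For small enough $\eta$, the exceptional cell is therefore sampled with probability at most $\alpha/2$. For small enough $\eta$ we also have $\|g-\bar g\|_{[\delta]}\le1$, because $\mathbb E_\pi\cosh(g-\bar g)\le\cosh\eta+\eta\cosh2B$. This proves Theorem 1. □

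The estimate takes finitely many values. Rounding them to rationals, at the cost of increasing $C_0$ by one, leaves countably many possible iterates in Algorithm 1. No measurable selection is therefore needed.

### A.3 PROOFS OF LEMMA 1 AND THEOREM 2

*Proof of Lemma 1.* Write $f'=f+u$. Convexity gives $A(f'\pm h)\le\frac12A(f+2u)+\frac12A(f\pm2h)$. Adding the two inequalities and subtracting $2A(f')$ proves the first claim. The second follows from the identity

$$\Delta_f(2u)=\Delta_{f+u}(u)+2\Delta_f(u)+\Delta_{f-u}(u),$$

whose terms are all nonnegative. □

*Proof of Theorem 2.* In round $t$, (1) shows that Theorem 1 applies with $B=c_0b$, codimension at most $n_t+1$ and noise level $c_0\sigma$. Divide $\alpha$ equally among the rounds, and work on the event that all of them succeed.

Write $u_t=\ell-f_t$. We prove by induction that

$$\Delta_\ell(2u_t)\le\delta_t/2.\tag{8}$$

At $t=0$, we have $\Delta_\ell(2\ell)\le4b$. If (8) holds at $t$, then convexity and Lemma 1 give

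$$\Delta_\ell(u_t)\le\delta_t/4,\qquad\Delta_{f_t}(u_t)\le\delta_t/2.\tag{9}$$

Theorem 1 gives $\|32u_{t+1}\|_{[\delta_t]}\le1$, so $\Delta_{f_t}(32u_{t+1})\le2\delta_t$ by (1). By Lemma 1,

$$\Delta_\ell(16u_{t+1})\le\tfrac12\Delta_{f_t}(32u_{t+1})+\Delta_\ell(u_t)\le2\delta_t.$$

Convexity yields $\Delta_\ell(2u_{t+1})\le\delta_t/4$, which is (8) at $t+1$.

The final iterate has $\delta_t\le\varepsilon$. The two quantities in (9) bound the two directions of KL divergence, which proves the accuracy claim.

To count evaluations, note that Lemma 1 and (9) give $\Delta_{f_t}(h)\le\frac12\Delta_\ell(2h)+\delta_t/2$. Hence

$$n_t\le n_\ell(cb,\delta_t).\tag{10}$$

Every executed round has $\delta_t>\varepsilon$, so $n_t\le n_\ell(cb,\varepsilon)$. Summing the batch sizes completes the proof. □

### A.4 PROOFS OF THEOREM 3 AND COROLLARY 1

*Part (a).* Run the algorithm on $\ell$, and let $E$ be the common kernel of its measurements. For $h\in E$ with $\|h\|_k\le b'$, it returns the same $q$ on $\ell+h$ and $\ell-h$. By (2), $\Delta_\ell(h)\le2\varepsilon$. Hence $\operatorname{codim}E\ge n_\ell(b',2\varepsilon)$.

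*Part (b).* Let $n=n_\ell(b',2\varepsilon)$, and let $\bar N$ be the expected number of measurements on $\ell$. We may assume $n\ge1$, $\sigma>0$ and $\bar N<\infty$.

The operator $M=\mathbb E_\ell\sum_iu_i\otimes u_i$ has trace at most $\bar N$. The orthogonal complement of its leading $n-1$ eigenvectors has codimension below $n$. It therefore contains an $h$ with $\|h\|_k\le b'$ and $\Delta_\ell(h)>2\varepsilon$. By the chain rule, the laws $\mathbb P_f$ of the algorithm's transcript satisfy

$$\mathrm{KL}(\mathbb P_\ell\|\mathbb P_{\ell\pm h})=\frac{\langle h,Mh\rangle_k}{2\sigma^2}\le\frac{b'^2\bar N}{2\sigma^2n}.$$

By (2), no output is correct for both $\ell+h$ and $\ell-h$. One of these two success events thus has probability at most $1/2$ under $\mathbb P_\ell$, and at least $3/4$ under its own law. By Pinsker's inequality, the displayed divergence is at least $1/8$. □

*Corollary 1.* Convexity gives $n_\ell(cb,\varepsilon)\le n_\ell(2cb,2\varepsilon)$. Apply Theorem 3 with $b'=2cb$ and substitute into Theorem 2. □

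### A.5 PROOF OF THEOREM 4

Run the rounds of Algorithm 1 with choice (ii) in Appendix A.2. Before round $t$, check whether $\delta_t\le1/T$ or $(b+\sigma^2)n_t\ge T\delta_t$. If so, draw all remaining points from $p_{f_t}$. At most $\lceil\log_2(8bT)\rceil$ rounds are executed, and each has $n_t\le8T$. Stopping at the horizon can only reduce the regret. We work on the event that all rounds succeed.

Let $M$ be the infimum in the theorem. The width is non-increasing in its tolerance, so for every $\delta>0$,

$$\min\{(b+\sigma^2)n_\ell(cb,\delta),\,T\delta\}\le M.$$

By (10), each executed round has $(b+\sigma^2)n_t\le M$. Likewise, $T\delta_t\le\max(1,M)$ when learning stops. By (9), this bounds the regret of the remaining draws.

Within round $t$, (2) and (9) give

$$\mathrm{KL}(\nu\|p_\ell)\le2\,\mathrm{KL}(\nu\|p_{f_t})+\delta_t/2$$

for every $\nu$. A level $K$ uses $\tilde O((1+n_t)(1+\sigma^2/K))$ draws, each with regret at most $3K$. Since $K=O(b+\log T)$, all levels together cost $\tilde O((1+n_t)(b+\sigma^2))$.

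If $\delta_t<1$, the mean-square step uses $\tilde O\big((b^2+(1+n_t)(1+\sigma^2))/\delta_t\big)$ draws from $p_{f_t}$. Each has regret at most $\delta_t$. A round therefore costs $\tilde O(b^2+\sigma^2+M)$, and summing over rounds proves the theorem. □

## B WIDTH BOUNDS FOR SPECIFIC PROBLEMS

Write $\phi(\theta)=k(\cdot,\theta)$.

**Proposition 1(a).** Let $V_t=I+\sum_{i\le t}\phi(\theta_i)\otimes\phi(\theta_i)$. Choose $\theta_t$ so that $s_t^2=\langle\phi(\theta_t),V_{t-1}^{-1}\phi(\theta_t)\rangle_k$ is at least half of its supremum over $\Theta$. We have $\sum_t\log(1+s_t^2)=\log\det V_T\le2\gamma_T$ and $s_t\le1$. Consequently,

$$\sup_\theta\langle\phi(\theta),V_T^{-1}\phi(\theta)\rangle_k\le8\gamma_T/T.$$

At most $3\gamma_T$ eigenvalues of $V_T$ exceed 2. On the orthogonal complement of their eigenvectors, $\|h\|_k\le b$ implies $\|h\|_\infty^2\le16b^2\gamma_T/T$. Finally, (1) gives $\Delta_f(h)\le\|h\|_\infty^2$.

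**Proposition 1(b).** The operator $\mathbb E_{p_f}\phi\otimes\phi$ has trace at most 1. On the orthogonal complement of its leading $n$ eigenvectors, $\|h\|_k\le b$ implies $\mathbb E_{p_f}h^2\le b^2/(n+1)$. For $|x|\le b$, we have $\cosh x-1\le x^2e^b/(2b^2)$. By (1), $\Delta_f(h)\le e^b/(n+1)$. Take $n=\lfloor e^b/\varepsilon\rfloor$.

**Proposition 1(c).** The RKHS is a Sobolev space of order greater than $2+d/2$, so it embeds compactly in $C^2([0,1]^d)$. For each $\eta>0$, there is thus a subspace of finite codimension on which

$$h(\theta^*)=0,\qquad\nabla h(\theta^*)=0,\qquad\sup_\theta\|\nabla^2h(\theta)\|\le\eta\|h\|_k.$$

On this subspace, $\|h\|_k\le cM$ implies $|h(\theta)|\le c\eta M\|\theta-\theta^*\|^2$.

The gap $\ell_1(\theta^*)-\ell_1(\theta)$ is bounded above and below by positive multiples of $\|\theta-\theta^*\|^2$. Comparing Gaussian integrals gives

$$\mathbb E_{p_{M\ell_1}}\exp\big(aM\|\theta-\theta^*\|^2/2\big)\le C_1,$$

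with $C_1$ independent of $M\ge1$. If $2c\eta\le a$, Jensen's inequality yields $\Delta_{M\ell_1}(h)\le(4c\eta/a)\log C_1$. This is at most $\varepsilon$ for a choice of $\eta$ independent of $M$. □

**Deterministic designs.** Let $p$ be uniform on the points $\theta=(j,s)\in\{1,\dots,M\}\times\{\pm1\}$. Take $\ell=0$ and the kernel with features $(s\,e_0+e_\theta)/\sqrt2$, where the vectors $e_0$ and $e_\theta$ are orthonormal.

On the subspace with zero $e_0$ coordinate, $\sum_\theta h(\theta)^2\le\|h\|_k^2$. Hence $n_0(cb,\varepsilon)\le1$ for large $M$, and Algorithm 1 needs only $\operatorname{polylog}(b/(\alpha\varepsilon))$ exact values.

Now suppose that a deterministic algorithm has error at most $\varepsilon\le1$ on the ball of radius $b$, and evaluates $N\le M/2$ points on $\ell=0$. Let $h$ vanish at these points and equal $sb/\sqrt{2(N+1)}$ elsewhere. Then $\|h\|_k\le b$, and the algorithm cannot distinguish $h$ from $-h$. By (2),

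$$2\varepsilon\ge\Delta_0(h)\ge\log(1+\operatorname{Var}_ph)\ge\log\Big(1+\frac{b^2}{C(N+1)}\Big).$$

Therefore $N+1\ge b^2/(C\varepsilon)$. For large $M$, the same bound holds trivially when $N>M/2$.
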